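# Uncertainty Thresholds and Exact Cost Growth under Limited Model Information for Under-Actuated Linear Systems with Stochastically-Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much parameter variation can be tolerated by controllers that measure the whole state but see only part of the model. The plant is an interconnected discrete-time linear system with $n$ states and a constant input matrix. The deviations of its state matrix from the mean are independent across subsystems, independent and identically distributed in time, and scaled by a factor $\sigma$. Full actuation is not assumed. We show that the optimal quadratic cost is finite for every $\sigma$ if and only if an $n$-step subspace recursion reaches the whole state space. In that case we determine the growth of the cost as $\sigma\to\infty$, in every direction and up to constant factors. The exponents are rational and form the unique solution of a fixed-point equation on flags of subspaces. This gives the exact order of the ratio between the costs with limited and full model information. The exponents are at most linear in $n$ if the recursion meets no zeros on the unit circle, but can otherwise be exponential: a network with $2L+2$ states has a ratio of order $\sigma^{6(2^L-1)}$.

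## 1 Introduction

### 1.1 Motivation

A controller that knows only the statistics of a randomly varying plant typically faces an *uncertainty threshold*: above a critical variance, no feedback keeps the quadratic cost finite [2]. Farokhi and Johansson [1] considered networks in which each controller also sees the current parameters of its own subsystem. If every subsystem is fully actuated, this removes the threshold, because each controller can cancel its own dynamics. For that class, they bounded the loss relative to full model information independently of the variances. They also remarked that the optimal controller approaches the deadbeat law when the variances grow.

Most networks are not fully actuated. In a power network, for instance, a generator can act on its frequency but not directly on its phase. Such a controller cancels only part of its parameter variation. The rest enters the state, where it is multiplied by further random parameters. We therefore ask: *for which networks does local model information remove the uncertainty threshold, and how fast does the optimal cost then grow with the variance?*

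### 1.2 Related Studies

Control design with limited model information was introduced in [3] and developed for fully-actuated deterministic plants in [4]. Stochastic versions were solved in [1] and [5], extending the Riccati theory for unobserved random parameters [6]. These results describe the optimal controller for given statistics. The bound on the performance loss in [1] requires full actuation.

For unobserved parameters, finite thresholds have been computed for several classes of plants; see, e.g., [9, 10]. The closest earlier work is that of Willems and Willems [7, 8], who studied stabilization at arbitrarily large noise intensities when the noise is not observed. Using nested stabilizability subspaces for this purpose is their idea, and our recursion adapts it. We are not aware of an earlier exact criterion that allows $\sigma$-dependent gains and several noise terms of arbitrary rank, each observed by its own group of controllers. Nor do we know of a determination of the resulting cost growth.

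Some of our tools have a history elsewhere. Slow modes near marginal zeros are familiar from cheap control [11] and low-gain design [12]. Puiseux series were used for value functions in [13], and semialgebraic arguments give polynomial bounds on stochastic feedback gains in [16]. In [14], generic nonarchimedean semidefinite programs are reduced to stochastic games through valuations; we need no genericity here. Our exponential example uses the repeated squaring behind Khachiyan's semidefinite program [15].

### 1.3 Main Contribution

We work under the assumptions of Section 2, with an arbitrary assignment of subsystem models to controllers.

- Theorem 5 shows that there is no threshold exactly when an explicit operator on weighted flags has a fixed point. This fixed point is unique, and it gives the optimal cost matrix up to constant factors.
- Theorem 6 reduces existence of the fixed point to a finite subspace test and bounds the cost by $O(\sigma^{2(2^n-1)})$.
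- Theorem 8 gives the exact order of the performance degradation ratio of [1] whenever limited model information has no threshold. In particular, it decides when the ratio is bounded in the variance.
- Theorem 9 shows that the exponent of this ratio can be exponential in $n$.

### 1.4 Paper Outline

Section 2 presents the model. Section 3 determines the growth of the cost, and Section 4 derives the subspace test. Section 5 compares limited and full model information. Section 6 concludes.

### 1.5 Notation

For $X\ge0$, let $|x|_X=(x^*Xx)^{1/2}$. For $S>0$, the Riccati operator is $\mathbf R(A,X,D,S)=A^\top(X-XD(S+D^\top XD)^{-1}D^\top X)A$, so that

$$x^*\mathbf R(A,X,D,S)x=\min_v\big\{|v|_S^2+|Ax+Dv|_X^2\big\}.\tag{1}$$

We write $A^{-1}\mathcal V$ for a preimage and identify real subspaces with their complexifications. All asymptotic statements refer to $\sigma\to\infty$. The relations $\lesssim$ and $\asymp$ between norms hold uniformly in the vector, with constants independent of $\sigma$.

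## 2 Control Systems with Large Parameter Variations

Consider $N$ subsystems with total state $x(k)\in\mathbb R^n$ and dynamics

$$x(k+1)=\Big(\bar A+\sigma\sum_{i=1}^N\tilde A_i(k)\Big)x(k)+Bu(k),\qquad\sigma\ge0.\tag{2}$$

The matrix $\tilde A_i(k)$ vanishes outside the rows of subsystem $i$. The matrix $B=\operatorname{diag}(B_{11},\dots,B_{NN})$ is constant, and its blocks may have any rank. The cost is

$$J=\mathbb E\sum_{k=0}^\infty\big(|x(k)|_Q^2+|u(k)|_R^2\big),\qquad Q>0,\quad R=\operatorname{diag}(R_{11},\dots,R_{NN})>0.$$

The following assumptions hold throughout.

**Assumption 1.** The matrices $\tilde A_i(k)$ are mutually independent over all $i$ and $k$. They have zero mean and finite second moments, and their laws do not depend on $k$.

**Assumption 2.** The pair $(\bar A,B)$ is stabilizable.

By a *mean trajectory* we mean a real or complex sequence with $x(k+1)-\bar Ax(k)\in\operatorname{im}B$ for all $k\ge0$.

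**Definition 1.** An *information pattern* is a family of sets $\mathcal D_i\subseteq\{1,\dots,N\}$. At time $k$, the matrix $\tilde A_i(k)$ is revealed to the controllers in $\mathcal D_i$. Each controller knows the statistics, and may use any measurable function of $x(0),\dots,x(k)$ and the matrices revealed to it so far. The patterns $\mathcal D_i=\emptyset$, $\mathcal D_i=\{i\}$ and $\mathcal D_i=\{1,\dots,N\}$ are called *statistical*, *limited* and *full* model information (SMI, LMI and FMI).

**Example 1.** The linearized power network in [1], with any number of generators, has the form

$$\delta_i(k+1)=\delta_i(k)+h\,\omega_i(k),\qquad \omega_i(k+1)=a_i^\top x(k)+\sigma\alpha_i(k)\delta_i(k)+u_i(k).$$

Here $h>0$ is the sampling time, and $\alpha_i(k)$ is a load variation with positive variance. Each subsystem has two states and one input. ▷

Factoring the covariance of $\tilde A_i(k)$ gives fixed matrices $A_\ell$, $\ell\in\mathcal L_i$, with
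$$\mathbb E\{\tilde A_i(k)^\top Z\tilde A_i(k)\}=\sum_{\ell\in\mathcal L_i}A_\ell^\top ZA_\ell\quad\text{for all }Z.$$
We call the indices $\ell$ *channels*. For $\ell\in\mathcal L_i$, let $D_\ell$ consist of the columns of $B$ that belong to the controllers in $\mathcal D_i$, and let $R_\ell$ be the corresponding block of $R$. If $\mathcal D_i=\emptyset$, take $D_\ell=0$ and $R_\ell=1$. Define

$$W_\sigma(X)=Q+\sigma^2\sum_\ell\mathbf R(A_\ell,X,D_\ell,R_\ell),\qquad F_\sigma(X)=W_\sigma(X)+\mathbf R(\bar A,X,B,R).$$

For LMI and FMI, these are the Riccati maps of [1]. We include the short extension to other patterns.

**Lemma 1.** *The optimal cost is finite for every initial state if and only if $F_\sigma(X)\le X$ for some $X\ge0$. In that case there is a smallest such matrix $P=P(\sigma)$, it satisfies $P=F_\sigma(P)$, and the optimal cost is $|x(0)|_P^2$. This cost is attained by a mean square stabilizing law that is linear in $x(k)$.*

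**Proof.** Condition on the parameters before time $k$, and write $x=x(k)$ and $u=u(k)$. We may assume that $u$ is square integrable. Put $\bar u=\mathbb E\{u\}$ and $u^i=\mathbb E\{u\mid\tilde A_i(k)\}-\bar u$. By independence, $u^i$ vanishes in the inputs of the controllers outside $\mathcal D_i$.

The pair $(x(k+1),u)$ is the sum of $(\bar Ax+B\bar u,\bar u)$, the pairs $(\sigma\tilde A_i(k)x+Bu^i,u^i)$, and a remainder. All cross moments between these terms vanish. Hence (1) gives, for $X\ge0$,

$$\mathbb E\big\{|x|_Q^2+|u|_R^2+|x(k+1)|_X^2\big\}\ge x^\top F_\sigma(X)x.$$

Equality holds if $\bar u$ and $u^i$ are the minimizers in (1) and the remainder is zero. This is an admissible linear law.

By induction, every admissible law costs at least $x(0)^\top F_\sigma^k(0)x(0)$ for all $k$. Since $F_\sigma$ is monotone and continuous, the sequence $F_\sigma^k(0)$ increases, stays below every $X\ge0$ with $F_\sigma(X)\le X$, and converges to a fixed point $P$ if it is bounded. By telescoping, the linear law built from $P$ costs at most $|x(0)|_P^2$. It is mean square stabilizing because $Q>0$. □

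The map $F_\sigma$ increases with $\sigma$, so the values of $\sigma$ with finite cost form an interval. Assumption 2 says exactly that this interval is nonempty.

**Definition 2.** The system has *no threshold* under a given information pattern if its optimal cost is finite for every initial state and every $\sigma\ge0$.

## 3 Growth of the Optimal Cost

### 3.1 A Riccati Equation for Exponents

We first introduce the objects that record directional growth rates.

**Definition 3.** An *order* is a map $\nu:\mathbb R^n\to[0,\infty)\cup\{-\infty\}$ such that $\nu(x)=-\infty$ exactly when $x=0$, $\nu(tx)=\nu(x)$ for $t\neq0$, and $\nu(x+y)\le\max\{\nu(x),\nu(y)\}$.

The sublevel sets of an order form a flag of subspaces. Hence there is an *adapted basis* $e_1,\dots,e_n$ in which $\nu(\sum_a\xi_ae_a)=\max\{\nu(e_a):\xi_a\ne0\}$. We use this formula for complex vectors too, and set

$$\Big\|\sum_a\xi_ae_a\Big\|_\nu^2=\sum_a\sigma^{2\nu(e_a)}|\xi_a|^2.$$

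For fixed $x\ne0$, the norm $\|x\|_\nu$ grows like $\sigma^{\nu(x)}$. For matrices $X(\sigma)\ge0$, the triangle inequality gives

$$|x|_{X(\sigma)}=O(\sigma^{\nu(x)})\text{ for each fixed }x\quad\Longrightarrow\quad|\cdot|_{X(\sigma)}\lesssim\|\cdot\|_\nu.\tag{3}$$

We now define two operators on orders. The first represents the noise term $W_\sigma$. Let

$$\mathcal K_0=\bigcap_\ell\ker A_\ell,\qquad\mathcal K(\mathcal V)=\bigcap_\ell A_\ell^{-1}(\mathcal V+\operatorname{im}D_\ell).$$

Thus $\mathcal K(\mathcal V)$ contains the states from which the informed controllers can confine the random part of the next state to $\mathcal V$. Define the order $\mathbf N\nu$ by

$$\{\mathbf N\nu\le c\}=\begin{cases}\mathcal K_0,&0\le c<1,\\ \mathcal K(\{\nu\le c-1\}),&c\ge1.\end{cases}\tag{4}$$

The second operator represents optimal control of the mean system.

**Definition 4.** Given an order $w$, a *move* is one of the following.

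- A *transient* is an exponentially decaying mean trajectory. Its start is $x(0)$ and its price is $\max_kw(x(k))$.
- A *chain* consists of $z\in\mathbb C$ with $|z|=1$, a number $\tau>0$, and vectors $v_j\in\mathbb C^n$, $j\in\mathbb Z$, which vanish for all sufficiently negative $j$ and satisfy
$$(\bar A-zI)v_j-v_{j-1}\in\operatorname{im}B.\tag{5}$$
Its start is $v_0$ and its price is $\sup_j\{w(v_j)-\tau(j-\tfrac12)\}$.

Let $(\mathbf Mw)(x)$ be the infimum of all $c$ such that $x$ is a finite sum of real parts of starts of moves with price at most $c$. Finally, let $\mathbf T=\mathbf M\mathbf N$.

**Remark 1.** A chain describes a motion at frequency $z$ that lasts about $\sigma^\tau$ steps and uses $v_j$ with amplitude $\sigma^{-\tau j}$. This explains its price. Chains allow expensive directions to be used gently over a long time.

**Lemma 2.** *The operator $\mathbf T$ maps orders to orders and is monotone. If $\nu\le\mathbf T\nu$ and $\mathbf T\nu'\le\nu'$, then $\nu\le\nu'$.*

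**Proof.** The vectors representable at price at most $c$ form a subspace. By Assumption 2, every vector starts a transient. A move has price at least the value of $w$ at its start. Hence $\mathbf Mw$ is an order and $\mathbf Mw\ge w$. Monotonicity is immediate.

Rescaling $\tau$ shows that $\mathbf M(\lambda w)=\lambda\mathbf Mw$ for $\lambda>0$. If $\lambda\ge1$ and $\nu+1\le\lambda(\nu'+1)$, then (4) gives $\mathbf N\nu\le\lambda\mathbf N\nu'$, and so $\mathbf T\nu\le\lambda\mathbf T\nu'$.

Now let $\lambda=\max_{x\ne0}(\nu(x)+1)/(\nu'(x)+1)$. The maximum exists because orders take finitely many values. If $\lambda>1$, then $\nu\le\mathbf T\nu\le\lambda\mathbf T\nu'\le\lambda\nu'$. Thus $\nu+1<\lambda(\nu'+1)$ on all nonzero vectors, a contradiction. □

### 3.2 Upper Bound

**Lemma 3.** *If $\mathbf T\nu\le\nu$, then the system has no threshold, and $|x|_{P(\sigma)}=O(\sigma^c)$ for each fixed $x$ and each $c>\nu(x)$.*

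**Proof.** We begin with the mean system.

*Claim 1. For any order $w$, the optimal deterministic cost with stage cost $\|x\|_w^2+|u|_R^2$, from a fixed $x_0\ne0$, is $O(\sigma^{2c})$ for every $c>(\mathbf Mw)(x_0)$.*

The square root of this cost is a norm in $x_0$, so it suffices to treat the start of one move of price at most $c$. A mean trajectory can be generated with $|u(k)|\le C(|x(k)|+|x(k+1)|)$. Hence we only need to bound $\sum_k\|x(k)\|_w^2$. For a transient, the bound is immediate.

For a chain, choose $H\ge0$ such that $v_j=0$ for $j<-H$ and $\tau(H+\frac12)\ge\max w$. Put $\delta=\sigma^{-\tau}$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $\Delta$ denoting the forward difference, define

$$g(t)=\binom tH\chi(\delta t),\qquad f_j(k)=z^{k+j}(\Delta^{j+H}g)(k),\qquad-H\le j\le H+1.$$

Then $f_j(k+1)=zf_j(k)+f_{j+1}(k)$ for $j\le H$. For large $\sigma$, we have $f_0(0)=1$ and $f_j(0)=0$ for $j\ne0$. By Leibniz's rule, $g^{(p)}=O(\delta^{p-H})$ on $[0,2/\delta]$, and $g$ vanishes beyond this interval. Therefore $\|f_j\|_{\ell^2}=O(\delta^{j-1/2})$.

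Let $\xi(k)=\sum_{j=-H}^Hf_j(k)v_j$. Then $\xi(0)=v_0$, and (5) gives

$$\xi(k+1)-\bar A\xi(k)-f_{H+1}(k)v_H\in\operatorname{im}B.$$

Fix $K$ with $\bar A+BK$ stable, and define $y(0)=0$ and $y(k+1)=(\bar A+BK)y(k)-f_{H+1}(k)v_H$. Then $\xi+y$ is a mean trajectory from $v_0$, and

$$\Big(\sum_k\|\xi(k)+y(k)\|_w^2\Big)^{1/2}\lesssim\sum_{j=-H}^H\sigma^{w(v_j)}\delta^{j-1/2}+\sigma^{\max w}\delta^{H+1/2}\lesssim\sigma^c.$$

Taking real parts proves the claim.

Now let $w=\mathbf N\nu$ and fix $\eta>0$. Define $G(\sigma)>0$ by $|x|_G^2=\sigma^\eta\|x\|^2_{(1+\eta)w}$. Let $\Pi$ be the deterministic optimal cost matrix for the weights $G$ and $R$, so that $\Pi=G+\mathbf R(\bar A,\Pi,B,R)$. Since $\mathbf M((1+\eta)w)\le(1+\eta)\nu$, Claim 1 gives

$$|x|_\Pi=O(\sigma^{(1+\eta)\nu(x)+\eta}).\tag{6}$$

If $x\in\mathcal K_0$, then $|x|_{W_\sigma(\Pi)}=|x|_Q$. Otherwise $w(x)\ge1$, and for each $\ell$ there is a fixed $v$ with $\nu(A_\ell x+D_\ell v)\le w(x)-1$. Using this $v$ in (1) gives

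$$|x|_{W_\sigma(\Pi)}=O\big(\sigma^{1+(1+\eta)(w(x)-1)+\eta}\big)=O\big(\sigma^{(1+\eta)w(x)}\big).$$

By (3), $W_\sigma(\Pi)\le C\sigma^{-\eta}G\le G$ for large $\sigma$. Hence $F_\sigma(\Pi)\le\Pi$. By Lemma 1, the cost is finite for large $\sigma$, and therefore for all $\sigma$, and $P\le\Pi$ for large $\sigma$. Since $\eta$ is arbitrary, (6) completes the proof. □

### 3.3 Lower Bound

We next show that no controller can do better than these moves. Let $\mathbb F$ be the field of complex Puiseux series $\sum_{j\ge j_0}a_j\sigma^{-j/q}$ that converge for large $\sigma$. We use two classical facts [17, 18]: $\mathbb F$ is algebraically closed, and every real semialgebraic function of $\sigma$ agrees with an element of $\mathbb F$ for large $\sigma$.

For $x\in\mathbb F^n$, let $[x]\in\mathbb C^n$ be the coefficient of $\sigma^0$. This operation is linear, commutes with constant matrices, and vanishes on series that tend to zero.

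**Lemma 4.** *If the system has no threshold, then the entries of $P$ belong to $\mathbb F$, and there is an order $\mu$ with $\mathbf T\mu\le\mu$ and $\|\cdot\|_\mu\lesssim|\cdot|_P$.*

**Proof.** By Lemma 1 and the Tarski–Seidenberg theorem, $P(\sigma)$ is semialgebraic. For $y\in\mathbb R^n$, define

$$\mu(y)=\inf\big\{c:\ |x|_P=O(\sigma^c)\text{ for some }x\in\mathbb F^n\text{ with }[x]=y\big\}.$$

This is an order: it is finite because $x=y$ is allowed, and nonnegative for $y\neq0$ because $P\ge Q$. Splitting into real and imaginary parts shows that $|x|_P=O(\sigma^c)$ implies $\mu([x])\le c$ for every $x\in\mathbb F^n$.

Let the row vector $\xi$ be the coordinate functional of $e_a$ in a basis adapted to $\mu$. The vector $x=P^{-1}\xi^\top/(\xi P^{-1}\xi^\top)$ satisfies $\xi[x]=1$, so $\mu([x])\ge\mu(e_a)$. Hence

$$(\xi P^{-1}\xi^\top)^{-1}=|x|_P^2\gtrsim\sigma^{2\mu(e_a)}.$$

Together with $|\xi y|^2\le(\xi P^{-1}\xi^\top)|y|_P^2$, this proves $\|\cdot\|_\mu\lesssim|\cdot|_P$.

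Put $W=W_\sigma(P)$ and $w=\mathbf N\mu$.

*Claim 2. If $x\in\mathbb F^n$ and $|x|_W=O(\sigma^c)$, then $w([x])\le c$.*

If $c<0$, then $[x]=0$ because $W\ge Q$. In general, the minimizers $v_\ell$ in (1) have entries in $\mathbb F$, and both $|v_\ell|$ and $|A_\ell x+D_\ell v_\ell|_P$ are $O(\sigma^{c-1})$. For $c<1$, this gives $A_\ell x\to0$, so $[x]\in\mathcal K_0$. For $c\ge1$, it gives $\mu(A_\ell[x]+D_\ell[v_\ell])\le c-1$. The claim follows from (4).

*Claim 3. If $x\in\mathbb F^n$ and $|x|_P=O(\sigma^c)$, then $[x]$ is a sum of starts of moves whose prices for $w$ are at most $c$.*

Let $K=-(R+B^\top PB)^{-1}B^\top P\bar A$ and $A_c=\bar A+BK$. The equation $P=F_\sigma(P)$ reads $P=W+K^\top RK+A_c^\top PA_c$. Thus $A_c$ is stable and

$$\sum_{k\ge0}|A_c^kx|_W^2\le|x|_P^2.\tag{7}$$

Let $\lambda_1,\dots,\lambda_n\in\mathbb F$ be its eigenvalues, and put $X(\zeta)=(\zeta I-A_c)^{-1}x$. Each component of $W^{1/2}X(\zeta)$ is a strictly proper rational function with denominator $\prod_a(\zeta-\lambda_a)$. The space of these functions has the Takenaka–Malmquist basis [19]

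$$\varphi_a(\zeta)=\frac{\sqrt{1-|\lambda_a|^2}}{\zeta-\lambda_a}\prod_{b<a}\frac{1-\bar\lambda_b\zeta}{\zeta-\lambda_b},$$

which is orthonormal on the unit circle. Parseval's identity, (7) and the Cauchy–Schwarz inequality give

$$|X(\zeta)|_W^2\le|x|_P^2\sum_a|\varphi_a(\zeta)|^2$$

at every $\zeta$ that is not an eigenvalue.

Suppose that, for a fixed $\kappa>0$,

$$|\zeta-\lambda_a|\ge\kappa\max\{\delta,1-|\lambda_a|\}\quad\text{for all }a.\tag{8}$$

Since $|1-\bar\lambda\zeta|\le2(1-|\lambda|)+|\zeta-\lambda|$ for $|\lambda|<1$, each factor in the product defining $\varphi_a$ has modulus at most $1+2/\kappa$. Also, $(1-|\lambda_a|^2)/|\zeta-\lambda_a|^2\le2/(\kappa^2\delta)$. Therefore (8) implies

$$|X(\zeta)|_W\lesssim\delta^{-1/2}\sigma^c.\tag{9}$$

Each $\lambda_a$ converges as $\sigma\to\infty$. Put the eigenvalues with limits in the open unit disc into one *interior* group. Every other eigenvalue satisfies $|\lambda_a-z|\asymp\sigma^{-\tau}$ for some $|z|=1$ and $\tau>0$; group these by the pair $(z,\tau)$. The spectral projections of the groups have entries in $\mathbb F$ and sum to $I$. We obtain one move from each group.

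*The interior group.* Let $E$ be its projection. Choose $\theta<1$ larger than the moduli of the limits of its eigenvalues. On $|\zeta|=\theta$, condition (8) holds with $\delta=1$. Hence

$$x^\circ(k):=A_c^kEx=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\theta}\zeta^kX(\zeta)\,d\zeta$$

satisfies $|x^\circ(k)|_W=O(\sigma^c)$. By Claim 2, $w([x^\circ(k)])\le c$. Taking coefficients in $x^\circ(k+1)=\bar Ax^\circ(k)+BKx^\circ(k)$ shows that $[x^\circ(k)]$ is a mean trajectory.

To see that it decays, let $p_\sigma$ be the monic polynomial whose roots are the interior eigenvalues, and let $p$ be its limit. The coefficients of $p-p_\sigma$ are $O(\sigma^{-\epsilon})$ for some $\epsilon>0$. Since $p_\sigma(A_c)E=0$,

$$p(A_c)^hx^\circ(k)=\big((p-p_\sigma)(A_c)\big)^hx^\circ(k)=O(\sigma^{c-h\epsilon}).$$

The last estimate holds because the middle term is a combination of finitely many $x^\circ(k')$ with coefficients $O(\sigma^{-h\epsilon})$. Choose an integer $h\geq1$ with $h\epsilon>c$. Then $[x^\circ(k)]$ obeys the constant-coefficient recurrence with characteristic polynomial $p^h$, whose roots lie in the open unit disc. It is therefore a transient of price at most $c$, with start $[Ex]$.

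*A group $(z,\tau)$.* Let $E$ be its projection and put $\delta=\sigma^{-\tau}$. Choose a constant $C$ so that its eigenvalues satisfy $2\delta/C\le|\lambda_a-z|\le C\delta/2$ for large $\sigma$. For all other eigenvalues, $|\lambda_a-z|/\delta$ tends to $0$ or $\infty$. Thus the annulus $\delta/C\le|\zeta-z|\le C\delta$ contains exactly this group. On its boundary $\Gamma$,

$$|\zeta-\lambda_a|\gtrsim\max\{\delta,|\lambda_a-z|\}\ge\max\{\delta,1-|\lambda_a|\}\quad\text{for all }a,$$

so (9) applies. For $j\in\mathbb Z$, put

$$v_j=(A_c-zI)^{-j}Ex=\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta-z)^{-j}X(\zeta)\,d\zeta\in\mathbb F^n.$$

The length of $\Gamma$ is $O(\delta)$, so $|v_j|_W=O(\delta^{1/2-j}\sigma^c)$. Claim 2 gives $w([v_j])\le c+\tau(j-\frac12)$. In particular, $[v_j]=0$ for all sufficiently negative $j$. Taking coefficients in $(\bar A-zI)v_j-v_{j-1}=-BKv_j$ gives (5). Hence the vectors $[v_j]$ form a chain of price at most $c$, with start $[Ex]$.

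Summing over the groups proves Claim 3. By the definition of $\mu$, it follows that $\mathbf Mw\le\mu$, that is, $\mathbf T\mu\le\mu$. □

### 3.4 Exact Growth

**Theorem 5.** *Under Assumptions 1 and 2, and for any information pattern, the following are equivalent:*

*(a) The system has no threshold.*

*(b) Some order $\nu'$ satisfies $\mathbf T\nu'\le\nu'$.*

*(c) Some order $\nu$ satisfies $\mathbf T\nu=\nu$.*

*In that case the fixed point $\nu$ is unique, is rational on nonzero vectors, and lies below every $\nu'$ in (b). Moreover, uniformly in $x$,*

$$x^\top P(\sigma)x\asymp\|x\|_\nu^2.$$

**Proof.** Clearly (c) implies (b), and (b) implies (a) by Lemma 3.

Assume (a), take $\mu$ from Lemma 4, and let $\nu=\mathbf T\mu\le\mu$. By monotonicity, $\mathbf T\nu\le\nu$. For fixed $x\ne0$, the quantity $|x|_P^2$ is a Puiseux series, so $|x|_P\asymp\sigma^c$ for some rational $c$. Lemma 4 gives $c\ge\mu(x)$, and Lemma 3 gives $c\le\nu(x)$. Hence $\mu=\nu$ is a rational-valued fixed point.

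The uniform lower bound is in Lemma 4, and the uniform upper bound follows from (3). Lemma 2 gives uniqueness and minimality. □

**Remark 2.** The exponents do not depend on $Q$ or $R$. They depend on the law of $\tilde A_i(k)$ only through the linear span of its support.

## 4 Stabilizability for All Variances

We now decide whether the fixed point exists. For a subspace $\mathcal K$, let $\mathcal S(\mathcal K)$ consist of the initial states of exponentially decaying mean trajectories contained in $\mathcal K$. Define $\bar{\mathcal S}(\mathcal K)$ in the same way, using polynomially bounded trajectories.

These are standard objects of geometric control [20]. Each is the sum of the largest reachability subspace in $\mathcal K$ and the modal subspace of the invariant zeros in the open or closed unit disc, respectively. Set

$$\mathcal V_0=\mathcal S(\mathcal K_0),\quad\mathcal V_{j+1}=\mathcal S(\mathcal K(\mathcal V_j)),\qquad\bar{\mathcal V}_0=\bar{\mathcal S}(\mathcal K_0),\quad\bar{\mathcal V}_{j+1}=\bar{\mathcal S}(\mathcal K(\bar{\mathcal V}_j)).$$

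Both sequences increase, and they are constant from $j=n$ on.

**Theorem 6.** *Under Assumptions 1 and 2, and for any information pattern, the system has no threshold if and only if $\bar{\mathcal V}_n=\mathbb R^n$. In that case $\max\nu\le2^n-1$, and for all integers $j\ge0$,*

$$\mathcal V_j\subseteq\{\nu\le j\}\subseteq\{\nu<j+1\}\subseteq\bar{\mathcal V}_j.\tag{10}$$

**Proof.** *Necessity.* For any order $w$ and any $c$,

$$\mathcal S(\{w\le c\})\subseteq\{\mathbf Mw\le c\},\qquad\{\mathbf Mw<c\}\subseteq\bar{\mathcal S}(\{w<c\}).$$

The first inclusion follows by using transients. For the second, a chain of price less than $c$ has $w(v_{-j})<c$ for all $j\ge0$. By (5), the sequence $\sum_{j\ge0}\binom kjz^{k-j}v_{-j}$ is then a polynomially bounded mean trajectory in $\{w<c\}$ that starts at $v_0$.

Apply these inclusions to $w=\mathbf N\nu$, where $\nu$ is the fixed point. By (4),

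$$\{w\le0\}=\{w<1\}=\mathcal K_0,\quad\{w\le j+1\}=\mathcal K(\{\nu\le j\}),\quad\{w<j+2\}=\mathcal K(\{\nu<j+1\}).$$

Induction gives (10). Since $\nu$ is bounded above, $\bar{\mathcal V}_n=\mathbb R^n$.

*Sufficiency.* We first choose $K$ such that $A_K=\bar A+BK$ preserves every $\bar{\mathcal V}_j$ and has its spectrum in the closed unit disc. Put $\bar{\mathcal V}_{-1}=\{0\}$, and suppose $K$ has been chosen on $\bar{\mathcal V}_{j-1}$. The trajectories defining $\bar{\mathcal V}_j$ stay in $\bar{\mathcal V}_j$, so $K$ can be extended to make this subspace invariant.

The induced system on $\bar{\mathcal V}_j/\bar{\mathcal V}_{j-1}$, with inputs in $B^{-1}\bar{\mathcal V}_j$, has a polynomially bounded trajectory from every state. Its uncontrollable eigenvalues therefore lie in the closed disc. The others can be moved to zero without changing $K$ on $\bar{\mathcal V}_{j-1}$.

Refine the flag $(\bar{\mathcal V}_j)$ to a maximal flag of real $A_K$-invariant subspaces

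$$\{0\}=\mathcal U_0\subsetneq\dots\subsetneq\mathcal U_d=\mathbb R^n,\qquad d\le n.$$

On each quotient, $A_K$ has either one real eigenvalue or one pair of nonreal eigenvalues, all simple. Also $\mathcal U_t\subseteq\mathcal K(\mathcal U_{t-1})$, because $\bar{\mathcal V}_j\subseteq\mathcal K(\bar{\mathcal V}_{j-1})$.

Let $c_t=2^d-2^{d-t}$, and let $\nu'=c_t$ on $\mathcal U_t\setminus\mathcal U_{t-1}$. Then $w=\mathbf N\nu'$ satisfies $w\le c_{t-1}+1$ on $\mathcal U_t$. In particular, $w\le c_d$ everywhere.

Fix $t$. Choose a generalized eigenvector $v_0\in\mathcal U_t$ of $A_K$, with eigenvalue $z$, whose real and imaginary parts span $\mathcal U_t$ modulo $\mathcal U_{t-1}$. If $|z|<1$, then $A_K^kv_0$ is a transient of price at most $c_{t-1}+1\le c_t$.

If $|z|=1$, put $v_{-j}=(A_K-zI)^jv_0$ for $j\ge0$. This vector lies in $\mathcal U_{t-j}$ for $j<t$ and vanishes for $j\ge t$. Assumption 2 gives $\operatorname{im}(\bar A-zI)+\operatorname{im}B=\mathbb C^n$, so we can choose $v_1,v_2,\dots$ to satisfy (5).

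Let $b=2^{d-t}$ and $\tau=2(b-1)+\eta$, where $\eta>0$. The terms of the price with positive index are at most $c_d-\tau/2\le c_t$. Since $2^{j+1}\ge2j+2$, the term with index $-j$, for $0\le j<t$, is at most

$$c_{t-j-1}+1+\tau\big(j+\tfrac12\big)\le2^d-2^{j+1}b+1+(2j+1)(b-1)+n\eta\le c_t+n\eta.$$

Letting $\eta\downarrow0$, we obtain in both cases $\mathbf Mw\le c_t$ on $\operatorname{Re}v_0$ and $\operatorname{Im}v_0$. By induction on $t$, the same holds on $\mathcal U_t$. Thus $\mathbf T\nu'\le\nu'$. Theorem 5 shows that there is no threshold and that $\nu\le\nu'\le2^n-1$. □

If the recursion meets no invariant zeros on the unit circle, its two versions coincide, and (10) determines all exponents.

**Corollary 7.** *If $\mathcal V_j=\bar{\mathcal V}_j$ for all $j$ and $\mathcal V_n=\mathbb R^n$, then $\nu(x)=\min\{j:x\in\mathcal V_j\}\le n$ for $x\ne0$.*

**Example 1 (Cont'd).** Here $\mathcal K_0=\{x:\delta_1=\dots=\delta_N=0\}$. A mean trajectory with zero phases has zero frequencies, so $\bar{\mathcal V}_0=\{0\}$. Under SMI, $\mathcal K(\{0\})=\mathcal K_0$, so the recursion stalls and there is a finite threshold. Under LMI, $\mathcal K(\{0\})=\mathbb R^n$. There is then no threshold, and $P(\sigma)\asymp\sigma^2I$. ▷

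**Example 2.** Consider scalar subsystems with $B=I$ and independent random entries. Draw an edge $j\to i$ whenever entry $(i,j)$ has positive variance. Suppose only the controllers in a set $\mathcal I$ see their own models, and the others see none.

Then $\bar{\mathcal S}(\mathcal K)=\mathcal S(\mathcal K)=\mathcal K$. By induction, $\mathcal V_t$ is spanned by the nodes that start no walk of $t+1$ edges whose interior nodes avoid $\mathcal I$. Hence there is no threshold exactly when $\mathcal I$ meets every directed cycle. Choosing the fewest controllers to inform is thus the NP-hard feedback vertex set problem [21]. ▷

**Remark 3.** For fully-actuated systems under LMI, $\nu=0$ on $\mathcal K_0\setminus\{0\}$ and $\nu=1$ outside $\mathcal K_0$. If $\mathcal K_0=\{0\}$, then $P^{-1}\to0$, and the minimizing gains in (1) tend to the deadbeat gains. This confirms the limit described in [1] for that case. Some such condition is needed, since the optimal gain of an isolated deterministic subsystem does not depend on $\sigma$.

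## 5 Performance Degradation for Large Variances

The performance degradation ratio of [1] is

$$r(\sigma)=\sup_{x\ne0}\frac{x^\top P^{\rm LMI}(\sigma)x}{x^\top P^{\rm FMI}(\sigma)x}.$$

**Theorem 8.** *Suppose Assumptions 1 and 2 hold and the system has no threshold under LMI. Then*

$$r(\sigma)\asymp\sigma^{2\gamma},\qquad\gamma=\max_{x\ne0}\big(\nu^{\rm LMI}(x)-\nu^{\rm FMI}(x)\big)\in\mathbb Q\cap[0,2^n-1].$$

*In particular, $\sup_{\sigma\ge0}r(\sigma)<\infty$ if and only if $\mathbf T^{\rm LMI}\nu^{\rm FMI}\le\nu^{\rm FMI}$.*

**Proof.** Since $P^{\rm FMI}\le P^{\rm LMI}$, both fixed points exist and $\nu^{\rm FMI}\le\nu^{\rm LMI}$. Evaluating the ratio at a vector that attains $\gamma$ gives $r\gtrsim\sigma^{2\gamma}$. Conversely, (3) and Theorem 5 give

$$|\cdot|_{P^{\rm LMI}}\lesssim\sigma^\gamma\|\cdot\|_{\nu^{\rm FMI}}\lesssim\sigma^\gamma|\cdot|_{P^{\rm FMI}}.$$

The range of $\gamma$ follows from Theorems 5 and 6. On bounded intervals, $r$ is bounded because $P^{\rm LMI}$ increases with $\sigma$ and $P^{\rm FMI}\ge Q$. Hence $r$ is bounded exactly when $\gamma=0$. By the minimality in Theorem 5, this is equivalent to the stated inequality. □

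**Example 1 (Cont'd).** Suppose, as in this network, that $\operatorname{im}A_\ell\subseteq\operatorname{im}D_\ell$ for every channel under LMI. Then $\mathcal K(\mathcal V)=\mathbb R^n$ for all $\mathcal V$ under both LMI and FMI, so the two operators $\mathbf T$ coincide. Thus $r$ is bounded uniformly in the variance. This network is under-actuated, so the bound in [1] does not apply to it. ▷

Under the hypothesis of Corollary 7 for LMI, we have $r(\sigma)=O(\sigma^{2n})$. The next result shows that integrators can make the loss far larger.

**Theorem 9.** *For every $L\ge1$, there is a network with $n=2L+2$ states that satisfies Assumptions 1 and 2, has a finite threshold under SMI, has no threshold under LMI, and satisfies*

$$\|P^{\rm FMI}(\sigma)\|\asymp\sigma^{2L+1},\qquad\|P^{\rm LMI}(\sigma)\|\asymp\sigma^{6\cdot2^L-4},\qquad r(\sigma)\asymp\sigma^{6(2^L-1)}.$$

**Proof.** Take $L$ subsystems with states $(s_i,y_i)$, an unactuated scalar subsystem $p$, and an actuated scalar subsystem $q$. With $s_{L+1}:=p+q$, let

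$$\begin{aligned}s_i(k+1)&=s_i(k)+y_i(k)+\sigma\alpha_i(k)s_{i+1}(k),&y_i(k+1)&=u_i(k)+\sigma\beta_i(k)y_i(k),\\ p(k+1)&=\sigma\textstyle\sum_i\gamma_i(k)y_i(k),&q(k+1)&=u_q(k).\end{aligned}$$

The parameters $\alpha_i(k),\beta_i(k),\gamma_i(k)$ are independent standard Gaussian variables. Under SMI, $\mathbb E\,y_1(k+1)^2\ge\sigma^2\,\mathbb E\,y_1(k)^2$, so the threshold is at most $1$.

We look for fixed points adapted to the basis $e_{s_i},\,e_{y_i},\,e_p,\,e_q-e_p$. The corresponding coordinates are $s_i,\,y_i,\,p+q,\,q$. Each channel reads one coordinate, so $\mathbf N$ preserves adaptedness to this basis.

*The operator $\mathbf M$.* On the $(p,q)$ block, $\bar A=0$, so $\mathbf Mw=w$ there. Consider a block $(s,y)$ with $w(e_s)=a$ and $w(e_y)=b$. We claim that

$$(\mathbf Mw)(e_s)=\max\{a,(a+b)/2\},\qquad(\mathbf Mw)(e_y)=\max\{a,b\}.\tag{11}$$

The upper bounds follow from deadbeat transients and from the chain with $z=1$, $v_0=e_s$, $v_1=e_y$ and all other terms zero. That chain has price $\max\{a+\tau/2,\,b-\tau/2\}$.

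For the lower bounds, a transient whose start is nonzero in this block must use both coordinates, so its price is at least $\max\{a,b\}$. For a chain, write $(s^j,y^j)$ for the block coordinates of $v_j$. Condition (5) says $y^j=s^{j-1}+(z-1)s^j$. There are three cases.

- If $y^0\ne0$, then $s^0$ or $s^{-1}$ is nonzero, so the price is at least $\max\{a,b\}$.
- If $s^0\ne0$ and $z\ne1$, the first nonzero $s^j$ has $j\le0$ and $y^j\ne0$. The same bound follows.
- If $s^0\ne0$ and $z=1$, then $y^1\ne0$, so the price is at least $\max\{a+\tau/2,\,b-\tau/2\}$.

These bounds hold whatever the other coordinates of the move are. This proves (11) and shows that $\mathbf M$ also preserves adaptedness.

*The fixed points.* Write $w=\mathbf N\nu$, $a_i=w(e_{s_i})$ and $c_i=\nu(e_{s_i})$. No input acts directly on $s_i$, and no channel reads $s_1$ or the coordinate $q$. Under either pattern, the fixed-point equations therefore include

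$$a_1=0,\qquad a_{i+1}=1+c_i\ \ (i<L),\qquad\nu(e_p)=1+c_L,\qquad\nu(e_q-e_p)=0.$$

All $e_{y_i}$ have the same weight $b=w(e_{y_i})$, and (11) gives $c_i=\max\{a_i,(a_i+b)/2\}$ and $\nu(e_{y_i})=\max\{a_i,b\}$.

Under LMI, no informed controller can act on the noise entering $p$. Hence $b=1+\nu(e_p)=2+c_L$. Substitution shows that the equations are solved by

$$b=3\cdot2^L-2,\qquad c_i=b+1-3\cdot2^{L-i},\qquad\nu(e_{y_i})=b.$$

Under FMI, the controller of $q$ can move this noise into the direction $e_p-e_q$, which has order $0$. Hence $b=1$, and the solution is

$$c_i=i-\tfrac12,\qquad\nu(e_{y_i})=\max\{1,i-\tfrac12\},\qquad\nu(e_p)=L+\tfrac12.$$

By Theorem 5, neither pattern has a threshold, and these are the exact exponents. Their maxima are $3\cdot2^L-2$ and $L+\frac12$. Their largest difference occurs at $e_{y_1}$ and equals $3(2^L-1)$. Theorem 8 completes the proof. □

**Remark 4.** Under LMI, the recursion $c_i=(1+c_{i-1}+b)/2$ reflects repeated geometric means of cost weights. Each integrator can be emptied only through the most expensive coordinate, whose weight in turn depends on the last integrator. Revealing the parameters of $p$ to the single controller of $q$ breaks this loop.

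## 6 Conclusion

For networks with independent, temporally white parameters and full state measurement, we characterized when a pattern of model information removes the uncertainty threshold. We also determined the resulting cost, up to constant factors, when all deviations are scaled by a common large factor. Together with Theorem 8, Theorem 9 shows that the largest exponent of the degradation ratio among $n$-dimensional networks without an LMI threshold is $2^{\Theta(n)}$. We have not determined its exact value, or the complexity of computing the fixed point when zeros on the unit circle occur. Random input matrices and temporally correlated parameters remain to be studied.

## References

[1] F. Farokhi and K. H. Johansson, "Optimal control design under limited model information for discrete-time linear systems with stochastically-varying parameters," arXiv:1203.1276; *IEEE Trans. Automat. Control*, vol. 60, 2015.

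[2] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[3] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[4] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, 2013.

[5] A. Mishra, C. Langbort, and G. E. Dullerud, "Team optimal control of stochastically switched systems with local parameter knowledge," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[6] W. L. De Koning, "Infinite horizon optimal control of linear discrete time systems with stochastic parameters," *Automatica*, vol. 18, 1982.

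[7] J. L. Willems and J. C. Willems, "Feedback stabilizability for stochastic systems with state and control dependent noise," *Automatica*, vol. 12, 1976.

[8] J. L. Willems and J. C. Willems, "Robust stabilization of uncertain systems," *SIAM J. Control Optim.*, vol. 21, 1983.

[9] T. Qi, J. Chen, W. Su, and M. Fu, "Control under stochastic multiplicative uncertainties: Part I, fundamental conditions of stabilizability," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[10] R. Arya, C.-Y. Chiu, and G. Ranade, "Stabilizability of vector systems with uniform actuation unpredictability," arXiv:2105.04652.

[11] B. A. Francis, "The optimal linear-quadratic time-invariant regulator with cheap control," *IEEE Trans. Automat. Control*, vol. 24, 1979.

[12] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[13] T. Bewley and E. Kohlberg, "The asymptotic theory of stochastic games," *Math. Oper. Res.*, vol. 1, 1976.

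[14] X. Allamigeon, S. Gaubert, and M. Skomra, "Solving generic nonarchimedean semidefinite programs using stochastic game algorithms," *J. Symbolic Comput.*, vol. 85, 2018.

[15] G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?" arXiv:2103.00041.

[16] Q. Lü and Y. Wang, "A unified Kalman-type classification of controllability for linear stochastic systems," arXiv:2610.14975.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] E. Brieskorn and H. Knörrer, *Plane Algebraic Curves*. Birkhäuser, 1986.

[19] P. S. C. Heuberger, P. M. J. Van den Hof, and B. Wahlberg, eds., *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[20] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[21] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
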